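# A complexity dichotomy for two-stage stochastic integer programs with local recourse

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper classifies two-stage stochastic programs with finitely many scenarios, any number of continuous first-stage variables in a box of polynomially bounded width, and local mixed-integer recourse. Local means that each second-stage problem comes from a fixed finite family of rational models with finite value functions, and depends on a bounded number of first-stage variables. If the value functions of the family are all convex, or all submodular, the problem can be solved exactly in polynomial time. For every other family it is strongly NP-hard. The main step is an exact polynomial-time algorithm for minimizing, over a box, a sum of explicitly given lower semicontinuous piecewise-linear submodular functions of bounded arity.

**Keywords:** stochastic integer programming, computational complexity, submodular functions, finite algorithms.

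## 1 Introduction

In a two-stage stochastic program, a decision $x$ is fixed first and a corrective decision $y$ is chosen once the scenario is known. We study the problem

$$
\text{(2SSIP)}:\qquad \min_{l\le x\le u}\ cx+\sum_{s=1}^S p^s\,Q^s(x_{I_s};h^s),
$$

where $x\in\mathbb R^n$, $I_s$ is an ordered list of distinct indices, and each $Q^s$ has the form

$$
Q(x;h)=\Psi(h+Tx),\qquad \Psi(\chi)=\min\{qy \mid Dy\ge\chi,\ y\in Y\}. \tag{1}
$$

The set $Y$ may impose integrality on some or all components of $y$. Each problem (1) has fixed size, while $n$ and $S$ are unrestricted. A large second stage that separates into small blocks also fits this form, with one term for each scenario and block. Simple integer recourse is the case of one first-stage variable per block.

With continuous recourse, (2SSIP) is a linear program. With integer recourse, its objective can be nonconvex and discontinuous. Consider three recourse models:

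$$
\begin{aligned}
Q_1(x_1,x_2;h)&=\min\{y+z_1+z_2\mid z_j+2y\ge h_j+x_j,\ z\ge0,\ y\in\mathbb Z_+\},\\
Q_2(x_1,x_2;h)&=(h+x_1-2x_2)^+,\\
Q_3(x_1,x_2;h)&=(h+x_1+x_2)^+ .
\end{aligned}
$$

In the first, two requirements are met separately or by a shared batch. We shall see that programs built from $Q_1$ and $Q_2$ are solvable in polynomial time, whereas programs built from $Q_1$ and $Q_3$ are NP-hard.

Schultz, Stougie and van der Vlerk [17] solve problems with pure-integer recourse by enumerating a candidate set. Ahmed, Tawarmalani and Sahinidis [1] pass to tender variables, in which the discontinuities are orthogonal to the axes. They obtain a finite branch-and-bound algorithm over rectangular cells, and point out that this structure can be lost with mixed-integer recourse. Dual decomposition [8] accepts mixed-integer recourse, but in general it needs a positive tolerance when the first stage is continuous.

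General complexity results fix the number of first-stage variables. Eisenbrand and Rothvoss [10] give a fixed-parameter algorithm for pure-integer programs. For mixed-integer programs with bounded blocks and coefficients, Brand et al. [7] obtain a running time whose exponent is the number of first-stage variables, and they prove W[1]-hardness. These results do not say which recourse structures remain tractable as the first stage grows.

Over a fixed finite domain, the corresponding classification is due to Thapper and Živný [18]. Submodularity is one of its sources of tractability. For Lipschitz submodular functions of continuous variables, Bach [4] and Axelrod, Liu and Sidford [2] find $\epsilon$-optimal points in time polynomial in $1/\epsilon$. Discretization also gives pseudo-polynomial algorithms for monotone two-variable integer programs [13]. Bodirsky, Mamino and Viola [6] give an exact polynomial algorithm for *homogeneous* piecewise-linear submodular functions, whose descriptions use only constants and multiples of single variables. They leave the general piecewise-linear case open. Their class contains neither $Q_1$ nor $Q_2$.

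In this paper we determine the complexity of (2SSIP) for every finite family of recourse models, under the assumptions of Section 2. Unless P = NP, convexity and submodularity are the only tractable cases. The hardness proof is short. Most of the work goes into the submodular case, where we settle the question of [6] for lower semicontinuous functions on a box.

That case is easy when the constraints of (1) define a lattice in $(x,y)$. One then fixes the integer variables, solves a linear program, and obtains a discrete submodular function by a theorem of Topkis [20]. A classification cannot assume such a formulation. Only the value function is known to be submodular, and its concave kinks may be oblique, so that no rectangular partition isolates them. Our algorithm rests on two facts about these kinks. A monotone path crosses each of them at most once, and any two nearly optimal points on the same kink are close in the coordinates that the kink involves.

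Section 2 states the assumptions and main theorems. Section 3 removes the discontinuities, and Section 4 studies the kinks. Sections 5 and 6 present and analyze the algorithm. Section 7 proves hardness, and Section 8 gives extensions.

## 2 Assumptions

A *recourse model* consists of data $(q,D,T,Y)$ as in (1) and an open set $\mathcal B$ of right-hand sides. We assume the following.

**(A1)** There are finitely many scenarios, listed explicitly, and all data are rational.

**(A2)** Each $Q^s$ comes from a fixed finite family $\mathcal R$ of models. In each model, $Y$ is the set of mixed-integer points of a rational polyhedron, and $\Psi$ is finite on $\mathcal B$.

**(A3)** The widths $u_i-l_i$ are at most an integer $U$ that is given in unary.

**(A4)** For each $s$ and each $x\in[l,u]$, the vector $h^s+Tx_{I_s}$ lies in the set $\mathcal B$ of its model.

Complete recourse is the case in which $\mathcal B$ is the whole space. We write 2SSIP($\mathcal R$) for the resulting problem. Its input consists of $c,l,u,U$ and, for each scenario, a model, $I_s$, $h^s$ and $p^s$.

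Let $x\wedge y$ and $x\vee y$ denote the componentwise minimum and maximum. A function $g$ is *submodular* if

$$g(x\wedge y)+g(x\vee y)\le g(x)+g(y)\quad\text{for all }x,y.$$

We use the following standard facts [20].

- Functions of one variable are submodular.
- A convex function of $\alpha(x_i)-\beta(x_j)$ is submodular when $\alpha$ and $\beta$ are nondecreasing.
- Sums and partial minimization preserve submodularity.
- A finite function on a box is submodular if it is submodular in each pair of variables.

A rational vector $h$ and a rational box $R$ are *admissible* for a model if $h+TR\subseteq\mathcal B$. The model is *convex* if $Q(\cdot;h)$ is convex on $R$ for every admissible pair. A *submodular* model is defined in the same way.

**Theorem 2.1.** *Assume (A1)–(A4). If all models in $\mathcal R$ are convex, or all are submodular, an exact optimal solution of* 2SSIP($\mathcal R$) *can be computed in polynomial time. Otherwise,* 2SSIP($\mathcal R$) *is strongly NP-hard, even for $U=1$.*

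By a *piecewise-linear function* we mean a function

$$g(x)=\min\{\ell_\alpha(x)\mid \alpha \text{ such that } x\in P_\alpha\}, \tag{2}$$

given by a finite list of rational polytopes $P_\alpha$ and rational affine functions $\ell_\alpha$. The polytopes may overlap and may have any dimension. Outside their union, $g=+\infty$. Such a function is lower semicontinuous.

**Theorem 2.2.** *Fix $r$. A sum of submodular piecewise-linear functions, each depending on at most $r$ variables, can be minimized exactly over a rational box, or shown to be identically $+\infty$ there, in time polynomial in the encoding length.*

## 3 Problem Transformation

We first make the value functions explicit.

**Lemma 3.1.** *Under (A1)–(A4), a representation (2) of each $Q^s(\cdot;h^s)$ on its box can be computed in polynomial time.*

**Proof:** We use the sensitivity theorem for rational mixed-integer programs [5, 9]. It gives a constant $C$, depending only on the model, with the following property. If $y$ is optimal at $\chi$ and $\Psi(\chi')$ is finite, then some optimal $y'$ at $\chi'$ satisfies $\|y-y'\|_\infty\le C(1+\|\chi-\chi'\|_\infty)$.

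Compute an optimal $y$ at one corner of the box by Lenstra's algorithm [14]. The dimension of $y$ is fixed, so only polynomially many integer parts, in terms of $U$, are needed over the whole box. For each of them, eliminate the continuous variables. This gives a maximum of affine functions on a polytope. Divide the polytope into the regions where each affine function attains the maximum, and list all the regions so obtained. □

The convex case of Theorem 2.1 follows. If (2) is convex, its epigraph is the convex hull of the upward rays from the points $(v,\ell_\alpha(v))$, where $v$ ranges over the vertices of $P_\alpha$. Thus (2SSIP) is a linear program of polynomial size.

The submodular case follows from Lemma 3.1 and Theorem 2.2. To prove that theorem, eliminate fixed variables and scale the box to $B=[0,1]^n$. We shall reduce to the problem

$$
\text{(TP)}:\qquad z^*=\min_{x\in B} f(x),\qquad f=\sum_s f_s .
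$$

Here each $f_s$ is finite, continuous and submodular on $B$. It is given by a list of full-dimensional rational polytopes $C$, called its *pieces*, which cover $B$ and have disjoint interiors. On $C$, it equals a given affine function $\ell_C$.

The reduction uses Lipschitz regularization, a familiar device in stochastic integer programming [21].

**Lemma 3.2.** *The problem of Theorem 2.2 reduces in polynomial time to* (TP).

**Proof:** Let $g_s$ be the given functions, restricted to the box. We may assume that none is identically $+\infty$. Put

$$f_s(x)=\min_y\ \{g_s(y)+M\|x_{I_s}-y\|_1\}.$$

This function is finite and Lipschitz. It is submodular because the expression in braces is submodular in $(x,y)$.

Restricting $y$ to one $P_\alpha$, with cost $\ell_\alpha$, gives a convex function whose epigraph is the projection of a polyhedron of fixed dimension. Its affine pieces can therefore be listed in polynomial time. Take all hyperplanes on which two distinct affine functions in these lists agree. They divide the box of $x_{I_s}$ into polynomially many full-dimensional cells, and $f_s$ is affine on each.

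It remains to choose $M$. Select one polytope $P_{\alpha_s}$ for each $s$, and consider the linear program

$$
\min\Big\{\sum_s\ell_{\alpha_s}(y^s)+MV\ \Big|\ x\in B,\ y^s\in P_{\alpha_s},\ |x_{I_s}-y^s|\le v^s\le \mathbf 1\Big\},
$$

where $V$ is the sum of all entries of all $v^s$. Problem (TP) is the minimum of these programs over all selections.

Their feasible sets do not depend on $M$. By Cramer's rule, we can compute an integer $\Theta$ of polynomial length such that, for every selection, $|\sum_s\ell_{\alpha_s}(y^s)|\le\Theta$ and each vertex has $V=0$ or $V\ge1/\Theta$. Take $M=3\Theta^2$. A vertex with $V>0$ then has value greater than $\Theta$.

Hence, if $\sum_s g_s$ is finite somewhere, every optimal solution has $V=0$, and every minimizer of $f$ minimizes $\sum_s g_s$. Evaluating $\sum_s g_s$ at a minimizer of $f$ therefore also decides feasibility. □

## 4 Structural Properties

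Throughout Sections 4–6 we work with (TP). Let $\Lambda\ge1$ be an integer of polynomial length with $|f(x)-f(y)|\le\Lambda\|x-y\|_\infty$. Define the *excess* $e(x)=f(x)-z^*$. Since $e$ is nonnegative and submodular,

$$e(x\wedge y)\le e(x)+e(y),\qquad e(x\vee y)\le e(x)+e(y). \tag{3}$$

Suppose two pieces $C,C'$ of $f_s$ meet in a set $\Phi$ of dimension $n-1$, and $\ell_C\ne\ell_{C'}$. Near the relative interior of $\Phi$, the function $f_s$ is either the maximum or the minimum of $\ell_C$ and $\ell_{C'}$. In the second case we call $\Phi$ a *ridge*. Writing $\ell_C-\ell_{C'}=a_\Phi x-\beta_\Phi$, we then have locally

$$f_s(x)=\ell_C(x)-(a_\Phi x-\beta_\Phi)^+. \tag{4}$$

Let $H$ be the total number of ridges. They can be listed in polynomial time by linear programming.

**Lemma 4.1.** *After exchanging $C$ and $C'$ if necessary, $a_\Phi\ge0$.*

**Proof:** Suppose $a=a_\Phi$ has $a_i>0>a_j$. Let $x$ be a relative interior point of $\Phi$. Take small positive steps $d$ and $d'$ along axes $i$ and $j$ with $ad=-ad'=\tau>0$. By (4),

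$$f_s(x+d)+f_s(x+d')-f_s(x)-f_s(x+d+d')=-\tau,$$

which contradicts submodularity. □

We assume $a_\Phi\ge0$ from now on. The next lemma shows that ridges are the only obstacle to convexity. Its proof does not use submodularity.

**Lemma 4.2.** *Let $P\subseteq B$ be a polytope and let $C$ be a piece of $f_s$. For $x\in C\cap P$ and $y\in P$,*

$$f_s(y)\ge\ell_C(y)-\sum_\Phi|a_\Phi(y-x)|,$$

*where the sum is over the ridges of $f_s$ that meet $P$.*

**Proof:** Choose $x'$ in the interior of $C$ near $x$, and $y'$ in the interior of $B$ near $y$. If they are close enough, $[x',y']$ misses every ridge that is disjoint from $P$. If they are generic, the segment passes from one piece to another only transversally, through the relative interior of an intersection of dimension $n-1$.

Parametrize the segment by $[0,1]$. The slope of $f_s$ starts at the slope of $\ell_C$. It decreases only at ridges, at most once at each, and by $|a_\Phi(y'-x')|$. This proves the inequality for $x',y'$. Now pass to the limit. □

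For a nonempty polytope $P\subseteq B$, define the convex function

$$g_P(x)=\sum_s\max\{\ell_C(x)\mid C\text{ is a piece of }f_s\text{ that meets }P\}.$$

It can be minimized over $P$ by linear programming, also when $P$ is given as a projection. Lemma 4.2 gives, on $P$,

$$f\le g_P\le f+\sum_{\Phi\cap P\ne\emptyset}\ \max_{x,y\in P}|a_\Phi(y-x)|. \tag{5}$$

The *pattern* of $x$ is the vector of signs of $a_\Phi x-\beta_\Phi$ over all ridges, with entries in $\{-,0,+\}$.

**Corollary 4.3.** *Along an increasing sequence of points, the pattern changes at most $2H$ times. If $y\le y'$ have the same pattern, then $f=g_P$ on the box $P=[y,y']$.*

**Proof:** Each sign is nondecreasing by Lemma 4.1. This proves the first claim and shows that the pattern is constant on $P$. If a ridge meets $P$, then $a_\Phi x=\beta_\Phi$ throughout $P$, so the error term in (5) vanishes. □

The following strict form of submodularity is the central structural result.

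**Theorem 4.4.** *If $x$ and $y$ lie on the same ridge $\Phi$, and $a=a_\Phi$, then*

$$f(x)+f(y)-f(x\wedge y)-f(x\vee y)\ \ge\ \tfrac12\sum_i a_i|x_i-y_i|.$$

*In particular, $\sum_i a_i|x_i-y_i|\le2e(x)+2e(y)$.*

**Proof:** It suffices to prove the first inequality for the term $f_s$ to which $\Phi$ belongs. By continuity, we may take $x$ and $y$ in the relative interior of $\Phi$.

Put $v=(x-y)^+$ and $w=(y-x)^+$. Since $ax=ay$,

$$av=aw=\tau,\qquad\text{where }\ \tau=\tfrac12\sum_i a_i|x_i-y_i|.$$

The vectors $v,w$ are nonnegative and have disjoint supports. Hence $\psi(\lambda,\mu)=f_s(x\wedge y+\lambda v+\mu w)$ is submodular on $[0,1]^2$.

Define the defect of a square as the sum of $\psi$ at its two incomparable corners, minus the sum at its least and greatest corners. We must show that the unit square has defect at least $\tau$. Divide it into $L^2$ equal squares. Their defects are nonnegative and add up to the defect of the unit square.

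The diagonal $\lambda+\mu=1$ corresponds to the segment $[x,y]$, which lies in the relative interior of $\Phi$. For large $L$, formula (4) therefore holds on each of the $L$ squares along this diagonal. Each of them has defect exactly $\tau/L$. □

Sublattices of a product of chains are determined by their two-dimensional projections [19]. We need a quantitative version. A similar argument for set functions appears in [3].

**Lemma 4.5.** *Let $x\in B$ and $\delta\ge0$. Suppose that for every ordered pair $(i,j)$, including $i=j$, there is $w^{ij}\in B$ with*

$$e(w^{ij})\le\gamma,\qquad w^{ij}_i\ge x_i-\delta,\qquad w^{ij}_j\le x_j+\delta.$$

*Then $e(x)\le n^2\gamma+\Lambda\delta$. Consequently, any point obtained from points of excess at most $\gamma$ by finitely many operations $\wedge,\vee$ has excess at most $n^2\gamma$.*

**Proof:** The point $v=\bigvee_i\bigwedge_j w^{ij}$ satisfies $\|v-x\|_\infty\le\delta$, and $e(v)\le n^2\gamma$ by (3).

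For the second claim, use distributivity to write the point as $x=\bigvee_\alpha\bigwedge_\beta y^{\alpha\beta}$. Given $i$, choose $\alpha$ that attains the maximum in coordinate $i$. Given also $j$, choose $\beta$ that attains the minimum in coordinate $j$ for this $\alpha$. Then $w^{ij}=y^{\alpha\beta}$ satisfies the hypothesis with $\delta=0$. □

## 5 A Scaling Algorithm

The algorithm maintains a description of the nearly optimal points and halves the tolerance at each iteration. These points may form a very thin set with exponentially many components. We describe them by monotone constraints on pairs of variables.

An *enclosure* consists of a box $\prod_iJ_i\subseteq B$ and the following data.

- Each $J_i$ is divided into consecutive closed intervals $J_i^1,\dots,J_i^{K_i}$.
- For each ordered pair $(i,j)$, including $i=j$, and each $k\le K_i$, there is a finite convex nondecreasing function $\varphi_{ij}^k$ on $J_i^k$. Its epigraph is given as a projection of a rational polyhedron.
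- Every value of $\varphi_{ij}^k$ is at most every value of $\varphi_{ij}^{k+1}$.

For $\mathbf k=(k_1,\dots,k_n)$, define the *cell*

$$E(\mathbf k)=\Big\{x\in\prod_iJ_i^{k_i}\ \Big|\ x_j\ge\varphi_{ij}^{k_i}(x_i)\text{ for all }i,j\Big\}.$$

Let $\mathcal E$ be the union of the cells, and let $N=\sum_iK_i$. Splitting an interval and restricting its functions gives another enclosure with the same union. An enclosure is *$\epsilon$-tight* if

$$\{x\mid e(x)\le\epsilon\}\ \subseteq\ \mathcal E\ \subseteq\ \{x\mid e(x)\le14n^4\epsilon\}.$$

**The Algorithm**

*Initialization.* Take the enclosure with the single cell $B$ and all $\varphi_{ij}^1=0$. It is $\Lambda$-tight.

*Iteration $\nu=1,2,\dots$.* Set $\delta=2^{-\nu}$ and $\epsilon=\Lambda\delta$.

- **Step $\nu$.1.** Use the current enclosure to estimate $z^*$ within $\epsilon$.
- **Step $\nu$.2.** For each pair $(i,j)$, compute an increasing sequence of nearly optimal points with large $x_i$ and small $x_j$.
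- **Step $\nu$.3.** Build an $\epsilon$-tight enclosure from these sequences, and discard the old one.

*Termination.* Once $\epsilon$ is below the threshold of Section 6, take a point of the enclosure and solve one linear program over pieces that contain it.

Sections 5.1–5.3 show how to minimize $f$ approximately over an enclosure. Section 5.4 uses this to carry out an iteration. Below, "polynomial" always allows polynomial dependence on the encoding lengths of $f$, the enclosure and the other data supplied.

### 5.1 Selecting a Cell

Fix an enclosure, a rational box $R$, and a continuous submodular function $g$ on $B$. Put

$$\mathcal K=\{\mathbf k\mid E(\mathbf k)\cap R\neq\emptyset\},\qquad F(\mathbf k)=\min\{g(x)\mid x\in E(\mathbf k)\cap R\}.$$

**Lemma 5.1.** *Each $E(\mathbf k)\cap R$ is a polytope closed under $\wedge$ and $\vee$. The set $\mathcal K$ is closed under these operations, and $F$ is submodular on $\mathcal K$. In polynomial time one can decide whether $\mathcal K$ is empty, find its greatest element, and find its least element above a given vector when there is one.*

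**Proof:** We may assume $R\ne\emptyset$. For each $i$, the pairs $(k_i,x_i)$ with $x_i\in J_i^{k_i}$ form a chain, on which $\varphi_{ij}^{k_i}(x_i)$ is nondecreasing. On the product of these chains,

$$V(\mathbf k,x)=\operatorname{dist}_1(x,R)+\sum_{i,j}\big(\varphi_{ij}^{k_i}(x_i)-x_j\big)^+$$

is nonnegative and submodular. Its zero set, $\{(\mathbf k,x)\mid x\in E(\mathbf k)\cap R\}$, is therefore closed under $\wedge$ and $\vee$. This proves the structural claims.

The function $G(\mathbf k)=\min_xV(\mathbf k,x)$ is submodular, is evaluated by linear programming, and vanishes exactly on $\mathcal K$. A submodular function on a product of explicitly listed finite chains can be minimized in polynomial time [12, 16]. Minimizing $G$ under bounds on the indices answers each of the stated questions. □

We can only evaluate $F$ approximately. The next proof combines the closure construction of [16] with the subgradient method for inexact values (compare [11]).

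**Proposition 5.2.** *Suppose $\mathcal K\ne\emptyset$, the function $g$ varies by at most $\Delta$ on $\mathcal E\cap R$, and an oracle returns $F(\mathbf k)$ with error at most $\eta$. Then one can find $\mathbf k\in\mathcal K$ with $F(\mathbf k)\le\min F+5N\eta$, using time and oracle calls polynomial in $\Delta/\eta$.*

**Proof:** Let $\bar{\mathbf k}$ be the greatest element of $\mathcal K$, and let $\Omega=\{(i,t)\mid1\le t\le\bar k_i\}$. For $A\subseteq\Omega$, let $\kappa(A)$ be the least $\mathbf k\in\mathcal K$ with $k_i\ge t$ for all $(i,t)\in A$. With $|\mathbf k|=\sum_ik_i$, define

$$F'(A)=F(\kappa(A))+\Delta\,(|\kappa(A)|-|A|).$$

The function $F(\mathbf k)+\Delta|\mathbf k|$ is nondecreasing and submodular on $\mathcal K$. Also,

$$\kappa(A\cup A')=\kappa(A)\vee\kappa(A'),\qquad \kappa(A\cap A')\le\kappa(A)\wedge\kappa(A').$$

Hence $F'$ is submodular. Moreover, $F'(A)\ge F(\kappa(A))$ and $\min F'=\min F$. Let $A^*$ minimize $F'$.

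For $\xi\in[0,1]^\Omega$, sort the coordinates in decreasing order. Let $\gamma$ be the vector of increments of $F'$ along the resulting chain of sets. Then $F'(\emptyset)+\gamma\xi$ is a convex combination of the values on this chain, and $F'(A^*)\ge F'(\emptyset)+\gamma\mathbf 1_{A^*}$ [15].

The oracle gives $\tilde\gamma$ with $\|\tilde\gamma-\gamma\|_\infty\le2\eta$. Thus some set $A$ on the chain satisfies

$$F'(A)-F'(A^*)\le\tilde\gamma(\xi-\mathbf 1_{A^*})+2N\eta. \tag{6}$$

We have $\|\tilde\gamma\|_2\le\Gamma:=N((N+1)\Delta+2\eta)$. Repeatedly replace $\xi$ by the projection of $\xi-(\eta/\Gamma^2)\tilde\gamma$ onto the cube. Telescoping $\|\xi-\mathbf 1_{A^*}\|_2^2$ shows that the average of $\tilde\gamma(\xi-\mathbf 1_{A^*})$ over $\lceil N\Gamma^2/\eta^2\rceil$ steps is at most $\eta$.

By (6), some evaluated set is within $(2N+1)\eta$ of the minimum. The set $A$ with the least estimated value is therefore within $(2N+3)\eta\le5N\eta$. Return $\kappa(A)$. □

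### 5.2 Minimizing within a Cell

Refining a cell by a factor $L$ reduces the error in (5) by a factor $L$. It also multiplies $N$ by $L$, so Proposition 5.2 gains nothing. We avoid this loss by averaging shifted copies of $f$, which makes the error quadratic in $1/L$.

Let $P=E(\mathbf k)\cap R$ be nonempty. By Lemma 5.1, it has a least point $\underline x$ and a greatest point $\overline x$. Both can be found by linear programming. Put $d=\overline x-\underline x$.

**Proposition 5.3.** *Suppose $f$ varies by at most $\Delta$ on $P$, and $\sum_{\Phi\cap P\ne\emptyset}a_\Phi d\le\Delta$. Then a point $x\in P$ with $f(x)\le\min_Pf+\eta$ can be found in time polynomial in $\Delta/\eta$.*

**Proof:** Set $\sigma=1/\lceil5\Delta/\eta\rceil$ and $L=30n/\sigma^2$. For $j=1,\dots,L$, define

$$A_jx=(1-\sigma)x+\sigma\Big(\underline x+\frac jLd\Big),\qquad \bar f(x)=\frac1L\sum_{j=1}^Lf(A_jx).$$

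Each $A_j$ maps $B$ into $B$ and $P$ into $P$, and it preserves $\wedge$ and $\vee$. Hence $\bar f$ is submodular and varies by at most $\Delta$ on $P$.

We first compare the minima. For $x,y\in P$, put $w=(1-\sigma)x+\sigma y$. Apply Lemma 4.2 from $w$ to $x$ and from $w$ to $y$, using the same pieces at $w$. Adding with weights $1-\sigma$ and $\sigma$ gives

$$f(w)\le(1-\sigma)f(x)+\sigma f(y)+2\sigma\Delta\le f(x)+3\sigma\Delta.$$

Therefore

$$\min_P\bar f\le\min_Pf+3\sigma\Delta. \tag{7}$$

Now restrict the enclosure to the cell $\mathbf k$, and split coordinate $i$ at the points $\underline x_i+td_i/L$ for $t=0,\dots,L$. There are at most $3nL$ intervals. Let $P'$ be a nonempty intersection of a new cell with $R$. Coordinate $i$ varies by at most $d_i/L$ on $P'$. We estimate $\min_{P'}\bar f$ by the linear program

$$\min_{x\in P'}\ \frac1L\sum_{j=1}^L g_{A_jP'}(A_jx). \tag{8}$$

By (5), only ridges that meet $P$ and have $a_\Phi d>0$ contribute to its error. For such a ridge, $a_\Phi A_jx$ ranges over an interval of length at most $a_\Phi d/L$ as $x$ ranges over $P'$. This interval moves by $\sigma a_\Phi d/L$ when $j$ increases by one. It therefore contains $\beta_\Phi$ for at most $1+1/\sigma\le2/\sigma$ values of $j$. Consequently, on $P'$, the objective of (8) lies between $\bar f$ and $\bar f+\eta'$, where

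$$\eta'=\frac{2\Delta}{\sigma L^2}.$$

Apply Proposition 5.2 to $\bar f$. Its error is at most $15nL\eta'=\sigma\Delta$. The solution $x$ of (8) in the returned cell thus satisfies $\bar f(x)\le\min_P\bar f+2\sigma\Delta$. By (7), the best of the points $A_jx$ has value at most $\min_Pf+5\sigma\Delta\le\min_Pf+\eta$. □

### 5.3 Branching around Ridges

Theorem 4.4 lets us enforce the second hypothesis of Proposition 5.3 with two splits per ridge and coordinate.

**Proposition 5.4.** *Suppose $e\le\Delta$ on $\mathcal E$. Given a rational box $R$, one can either show that $\mathcal E\cap R=\emptyset$ or find $x\in\mathcal E\cap R$ with $f(x)\le\min_{\mathcal E\cap R}f+\eta$, in time polynomial in $\Delta/\eta$.*

**Proof:** Lemma 5.1 decides emptiness. Put $\bar N=N+2nH$, and start with all ridges unmarked. Run Proposition 5.2 with $g=f$ and oracle error $\eta/(6\bar N)$.

Suppose the value of $P=E(\mathbf k)\cap R$ is requested. Test by linear programming whether an unmarked ridge $\Phi$ meets $P$. If so, take $x^\Phi\in\Phi\cap P$ and write $a=a_\Phi$. For each $i$ with $a_i>0$, split coordinate $i$ at those of the two points

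$$\frac{\Delta}{a_i}\Big(\Big\lfloor\frac{a_ix_i^\Phi}{\Delta}\Big\rfloor\pm5\Big) \tag{9}$$

that are interior to $J_i$. Mark $\Phi$ and restart.

There are at most $H$ restarts, and never more than $\bar N$ intervals. Each new endpoint is a multiple of $\Delta/a_i$ in $[0,1]$, so encoding lengths do not accumulate.

Otherwise, every ridge that meets $P$ is marked. Let $\Phi$ be such a ridge and let $x\in\Phi\cap P$. Both $x$ and $x^\Phi$ lie in $\mathcal E$, so Theorem 4.4 gives $a_i|x_i-x_i^\Phi|\le4\Delta$. Thus, whenever $a_i>0$, the number $x_i$ lies strictly between the points (9), and $J_i^{k_i}$ has length at most $10\Delta/a_i$. It follows that $a_\Phi d\le10n\Delta$.

Proposition 5.3, with $10n(H+1)\Delta$ in place of $\Delta$, now supplies the requested value and a point that attains it. Return the point for the cell that Proposition 5.2 selects. Its error is at most $(5\bar N+1)\eta/(6\bar N)\le\eta$. □

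### 5.4 Tightening the Enclosure

**Proposition 5.5.** *Let $\delta=2^{-\nu}$ and $\epsilon=\Lambda\delta$. From a $2\epsilon$-tight enclosure, an $\epsilon$-tight enclosure can be computed in polynomial time. Its encoding length is bounded by a polynomial in $\nu$ and the encoding length of $f$, independently of the old enclosure.*

**Proof:** Put $Z=\{x\in B\mid e(x)\le\epsilon\}$. We apply Proposition 5.4 to the old enclosure with $\Delta=28n^4\epsilon$.

*Step $\nu$.1.* Minimize with error $\epsilon/2$ and round the value up to a multiple of $\epsilon/2$. This gives $\hat z$ with $z^*\le\hat z\le z^*+\epsilon$.

To *test* a box $R$, minimize over it with error $\epsilon$. The test succeeds if it returns a point of value at most $\hat z+2\epsilon$. A successful test gives a point of $R$ with excess at most $3\epsilon$. A failed test proves that $R\cap Z=\emptyset$.

*Step $\nu$.2.* Fix $(i,j)$. All thresholds below are multiples of $\delta$. Call $y\in B\cap\delta\mathbb Z^n$ a *witness for $\tau$* if

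$$y_i\ge\tau,\qquad\text{and}\qquad y_j\le x_j+\delta\ \text{ for every }x\in Z\text{ with }x_i\ge\tau. \tag{10}$$

Suppose the test of $\{x_i\ge\tau\}$ succeeds. Bisection finds $t$ such that the test of $\{x_i\ge\tau,\ x_j\le t\}$ succeeds and the test with $t-\delta$ fails. No monotonicity of the tests is needed: we keep one successful and one failed endpoint, starting from $1$ and $-\delta$. Round the returned point down to $\delta\mathbb Z^n$. The result is a witness for $\tau$ with excess at most $4\epsilon$. We call it a *basic* witness.

Another bisection finds $\bar\tau$ such that the test of $\{x_i\ge\bar\tau\}$ succeeds and that of $\{x_i\ge\bar\tau+\delta\}$ fails. Every $x\in Z$ has $x_i<\bar\tau+\delta$.

We maintain thresholds $0=\tau^0<\dots<\tau^K=\bar\tau$ with witnesses $y^0\le\dots\le y^K$. Initially, take a basic witness for $0$. If $\bar\tau>0$, also take its join with a basic witness for $\bar\tau$.

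To insert a threshold $\tau$ between $\tau^k$ and $\tau^{k+1}$, compute a basic witness $y$ for $\tau$ and use

$$(y\vee y^k)\wedge y^{k+1}.$$

This point lies between $y^k$ and $y^{k+1}$. Its $i$th coordinate is at least $\tau$, and its $j$th coordinate is at most $\max\{y_j,y_j^k\}$, so it satisfies (10). If the test of $\{x_i\ge\tau\}$ fails, the second condition in (10) is vacuous, and we use $y^{k+1}$ instead.

Proceed in rounds. In each round, split every interval longer than $\delta$ whose two witnesses have different patterns, at a multiple of $\delta$ nearest its midpoint. By Corollary 4.3, a round inserts at most $2H$ points. After $\nu$ rounds, each interval has length $\delta$ or has witnesses with equal patterns.

There are at most $2H\nu+2$ witnesses. All are obtained from basic witnesses by $\wedge$ and $\vee$, so Lemma 4.5 gives

$$e(y^k)\le4n^2\epsilon. \tag{11}$$

*Step $\nu$.3.* If $y^k$ and $y^{k+1}$ have the same pattern, define on $[\tau^k,\tau^{k+1}]$

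$$\varphi_{ij}(t)=\min\{w_j\mid y^k\le w\le y^{k+1},\ w_i\ge t,\ f(w)\le\hat z+12n^2\epsilon\}-\delta. \tag{12}$$

By Corollary 4.3, this is a linear program. It is feasible because of $w=y^{k+1}$. Hence (12) is convex and nondecreasing, with values in $[y_j^k-\delta,\ y_j^{k+1}-\delta]$.

On the other intervals $[\tau^k,\tau^{k+1}]$, use the constant $y_j^k-\delta$. If $\bar\tau<1$, use $y_j^K-\delta$ on $[\bar\tau,\bar\tau+\delta]$. If $\bar\tau+\delta<1$, use the constant $2$ on $[\bar\tau+\delta,1]$. These values are nondecreasing from each interval to the next.

For each $i$, take the common refinement of the subdivisions over all $j$. This defines an enclosure. Its data come from $f$, the number $\hat z$, and polynomially many points of $B\cap\delta\mathbb Z^n$, which proves the size bound. It remains to prove tightness.

Let $x\in Z$. If $x_i$ lies in an interval of type (12), put $w=(x\vee y^k)\wedge y^{k+1}$. By (10), $w_i\ge x_i$ and $w_j\le x_j+\delta$. By (3) and (11), $e(w)\le(1+8n^2)\epsilon$. Thus $w$ is feasible in (12) for $t=x_i$, and $x_j\ge\varphi_{ij}(x_i)$.

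On intervals with a constant $y_j^k-\delta$, the same inequality follows directly from (10). The number $x_i$ does not lie in the interval with constant $2$. Hence $Z\subseteq\mathcal E$.

Conversely, let $x\in\mathcal E$ and fix $(i,j)$. The constant $2$ cannot apply, since $x_j\le1$. Let $w^{ij}$ be an optimal solution of (12) at $t=x_i$, or the point $y^k$ if the constant $y_j^k-\delta$ applies. In both cases,

$$e(w^{ij})\le13n^2\epsilon,\qquad w_i^{ij}\ge x_i-\delta,\qquad w_j^{ij}\le x_j+\delta.$$

Lemma 4.5 gives $e(x)\le13n^4\epsilon+\epsilon\le14n^4\epsilon$. □

## 6 Proof of Polynomiality

**Theorem 6.1.** *The algorithm finds an exact minimizer of* (TP) *in polynomial time.*

**Proof:** Choose one piece of each $f_s$. If their intersection is nonempty, minimizing $f$ over it is a linear program. The number $z^*$ is the least of the optimal values of these programs.

By Cramer's rule, we can compute an integer $\Theta$ of polynomial length that bounds the denominator of each such value. Two distinct values differ by at least $1/\Theta^2$.

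Iterate until $14n^4\Lambda2^{-\nu}<1/\Theta^2$. This takes polynomially many iterations. By Proposition 5.5, all enclosures have polynomial size and each iteration takes polynomial time.

Use Lemma 5.1 and linear programming to find a point $x$ in the final enclosure. Then $e(x)<1/\Theta^2$. For each $s$, choose a piece that contains $x$, and minimize $f$ over the intersection of these pieces. The optimal value lies in $[z^*,z^*+1/\Theta^2)$, so it equals $z^*$. □

With Lemmas 3.1 and 3.2, this proves Theorem 2.2 and the tractable half of Theorem 2.1. Theorem 6.1 itself places no bound on the number of variables in a term.

## 7 Proof of Hardness

Suppose $\mathcal R$ contains a model that is not convex and a model that is not submodular. They may be the same model. We use the first to force variables to take two values, and the second to reward disagreement between them.

Replacing $h$ by $h+Tx^0$ translates a value function, and unused arguments can be assigned to first-stage variables fixed at zero. We may therefore use any translated rational axis-parallel section of an admissible value function. Linear terms can be placed in $c$, and positive weights can be normalized to probabilities by scaling $c$.

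By Lemma 3.1, the value functions have the form (2). The points that violate midpoint convexity along an axis, or submodularity in a pair of variables, thus form finite unions of sets defined by rational weak and strict linear inequalities. If such a set is nonempty, it contains a rational point.

**Lemma 7.1.** *For every sufficiently small rational $\delta>0$, some section of the nonconvex model, plus an affine function, is a function $\pi$ on $[0,\delta]$ with*

$$\pi(0)=\pi(\delta)=0,\qquad \pi(t)\ge\gamma\min\{t,\delta-t\}$$

*for some $\gamma>0$.*

**Proof:** Let $Q(\cdot;h)$ be nonconvex on an admissible box $R$. Since $\mathcal B$ is open, $R$ lies in the interior of an admissible box $R'$.

Suppose $Q$ were convex along every axis-parallel segment in $R'$. It is bounded there by (2), so it would be Lipschitz on any smaller box in the interior of $R'$. It would have no ridge on such a box, because (4) has a concave kink along each axis with a nonzero entry in $a_\Phi$. By (5), it would then be convex on $R$, a contradiction.

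Hence some rational axis-parallel section $g$ is not convex. It has a concave kink or a discontinuity at a rational point $t_0$.

At a concave kink, restrict $g$ to $[t_0-\delta/2,\ t_0+\delta/2]$ and subtract its chord. The result is a positive multiple of the distance to the nearer endpoint.

At a discontinuity, lower semicontinuity shows that a one-sided limit exceeds $g(t_0)$ by some $J>0$. If it is the right limit, restrict $g$ to $[t_0,t_0+\delta]$ and subtract the chord. After translation, this gives $\pi(0)=0$ and $\pi(t)=J(1-t/\delta)$ for $t>0$. The left limit is symmetric. □

**Lemma 7.2.** *There are arbitrarily small rational $\delta>0$ for which some section of the non-submodular model, plus an affine function, is a function $\psi$ on $[0,\delta]^2$ with*

$$\psi(0,0)=\psi(\delta,\delta)=0,\qquad \psi(0,\delta)=\psi(\delta,0)=-\beta<0.$$

*Moreover, there is a constant $C$ with $\psi(x)\ge\psi(v)-C\|x-v\|_1$ for every corner $v$ and every $x$ in the square.*

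**Proof:** Submodularity fails on some rational rectangle in two coordinates, so that rectangle has negative defect. Divide it into squares of side $\delta$, where $\delta$ is a small common divisor of its side lengths. Defects add, so some square has negative defect, say $-2\beta$. Adding an affine function produces the stated corner values.

For the last claim, consider each polytope $P_\alpha$ in the representation (2) of $\psi$. If $v\in P_\alpha$, then $\ell_\alpha(v)\ge\psi(v)$, and $\ell_\alpha$ is Lipschitz. If $v\notin P_\alpha$, then $P_\alpha$ is at positive distance from $v$, and $\ell_\alpha$ is bounded on it. In both cases the inequality holds for $\ell_\alpha$ on $P_\alpha$ once $C$ is large. □

**Proof of the hardness half of Theorem 2.1:** Fix $\delta\le1$ for which both lemmas hold. Given a graph with vertices $1,\dots,n$, consider

$$\min_{x\in[0,\delta]^n}\ \sum_{\text{edges }ij}\psi(x_i,x_j)+\Big\lceil\frac{Cn}{\gamma}\Big\rceil\sum_i\pi(x_i).$$

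Up to scaling and an additive constant, this is an instance of 2SSIP($\mathcal R$) with $U=1$.

Round each $x_i$ to its nearer endpoint, and let $\rho$ be the total distance moved. The first sum increases by at most $Cn\rho$, and the second term decreases by at least $Cn\rho$. Some optimal point therefore lies in $\{0,\delta\}^n$. There the objective is $-\beta$ times the size of the corresponding cut.

The numbers $\delta,\beta,\gamma,C$ and the right-hand sides depend only on $\mathcal R$. This is a reduction from maximum cut in which all numerators and denominators are polynomially bounded. □

## 8 Extensions

**Orthogonal discontinuities.** In [1], orthogonality of the discontinuities is what makes the search finite. In the present setting, orthogonality to the first-stage axes is necessary for polynomial solvability, unless P = NP.

**Corollary 8.1.** *Suppose a value function of $\mathcal R$ jumps across a hyperplane in the interior of an admissible box, and the normal of the hyperplane has at least two nonzero entries. Then* 2SSIP($\mathcal R$) *is strongly NP-hard.*

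**Proof:** The model is not convex. Take a generic point of the jump, with jump size $J\ne0$, and small rectangles near it in the two coordinates. The linear form of the hyperplane is largest and smallest at two opposite corners. We can place a rectangle so that either one of these corners is alone on its side. As the rectangles shrink, their defects in the two placements tend to $J$ and $-J$, in some order. Hence the model is not submodular, and Theorem 2.1 applies. □

**Richer first stages.** Theorem 2.2 permits infinite values. The submodular case therefore remains polynomial if we add any of the following:

- constraints $\alpha x_i-\beta x_j\le\gamma$ with $\alpha,\beta\ge0$;
- separable piecewise-linear costs, including fixed charges;
- restrictions of some variables to explicitly listed finite sets.

If the last kind of restriction is allowed, Lemma 7.1 is not needed in the reduction. Unless P = NP, the problem is then polynomial exactly when all models in $\mathcal R$ are submodular.

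**Scope.** The algorithm is polynomial in the encoding length, but its degree is high and it has not been implemented. The classification allows each model to be attached to arbitrary first-stage variables. Restricting those attachments can produce further tractable cases, which are not classified here.
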